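# Markov Decision Processes with Arbitrary Reward Processes and Heavy-Tailed Return Times

Claude

*Autonomous unpublished manuscript*

We study an agent that controls a Markov decision process whose reward function changes arbitrarily at every step. The no-regret theorem of Yu, Mannor, and Shimkin for this model requires finitely many states and uniform ergodicity. We remove both requirements. It suffices that stationary policies mix when started in some set of states, and that the return time to this set has a bounded moment of order $p>1$. We show that the minimax regret over $T$ steps is then of order $T^{(3-p)/2}$ for $1<p<2$, and of order $\sqrt T$ for $p>2$. The bounds match up to constant factors, including their dependence on the number of actions. They involve neither the number of states nor the worst-case mixing time. The same rates are attained almost surely, with an unavoidable iterated logarithm when $p>2$. For $p=1$, a no-regret policy need not exist.

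*Key words:* Markov decision processes; online learning; minimax regret; countable state space; polynomial ergodicity

## 1. Introduction.

An online algorithm has no regret if its average reward is asymptotically as large as that of the best fixed decision in hindsight. The notion goes back to Hannan [11]. In a Markov decision process (MDP), a decision also affects later states, and the natural benchmark is the best stationary policy.

The main theorem of Yu et al. [18, Theorem 4.1] states that the average regret against this benchmark can be made to vanish almost surely. The accompanying bound on the expected cumulative regret is of order $T^{3/4+\epsilon}$. The state space is assumed finite, and every stationary policy must approach equilibrium exponentially fast, uniformly over initial states. This excludes some of the most common controlled systems.

**Example 1.1 (Admission Control).** A queue with buffer size $b\le\infty$ serves one job per step. Batches of sizes $Z_0,Z_1,\dots$ arrive, and the agent admits ($a_t=1$) or rejects ($a_t=0$) each batch before seeing it:
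$$s_{t+1}=\min\{b,\ (s_t-1)^++a_tZ_t\}.$$
The sizes are i.i.d., with $\mathbb EZ_t<1$ and $\mathbb EZ_t^p<\infty$. The rewards are bounded but otherwise arbitrary. A full buffer takes $b$ steps to drain, so the uniform mixing time is at least of order $b$. For $b=\infty$ and unbounded batches, it is infinite. Our results give $O(\sqrt T)$ expected regret when $p>2$, uniformly in $b\le\infty$, and sublinear regret whenever $p>1$.

Better rates than that of [18] are known under uniform mixing. Suppose that every policy contracts distances between state distributions by a factor $e^{-1/\tau}$ per step. Even-Dar et al. [8] obtain expected regret $O(\tau^2\sqrt{T\ln|A|})$, and Neu et al. [16] reduce $\tau^2$ to $\tau^{3/2}$. Dick et al. [6] and Cardoso et al. [3] optimize over state-action distributions; the bound of [3] is $O(\sqrt{\tau T\ln(|S||A|)}\ln T)$.

Chandrasekaran and Tewari [5] obtain $\sqrt T$ regret for a class of finite communicating MDPs, with constants that grow with the number of states and the diameter. For finite MDPs that reset after a fixed number of steps, near-optimal rates are now known even with unknown transitions and bandit feedback (Kulkarni et al. [12], Li and Tsuchiya [13], Zhang [19]). None of these results gives a bound for Example 1.1 that is uniform in $b$. To our knowledge, the minimax regret under a moment condition on return times has not been determined before.

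Our algorithm follows Even-Dar et al. [8] in running exponential weights at every state. Its learning rate depends on the state, an idea used by Murthy et al. [15] for countable MDPs with a fixed cost function. With changing rewards there is a further difficulty: the distribution of the agent's state lags behind its policy, and long excursions make this lag costly. Our main technical step bounds the cost of the lag by a variance estimate at each scale of the return time.

That estimate combines the total-variance argument of Azar et al. [1] with a truncation in the spirit of martingale square-function inequalities (Burkholder [2]). Moment conditions on return times are classical in subgeometric ergodic theory (Tuominen and Tweedie [17]), and our coupling is of the standard drift type (Douc et al. [7]). The lower bound embeds a shattering argument (Littlestone [14]) in rare, long excursions.

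The contributions are the following:

- An almost-sure no-regret theorem for countable MDPs whose return times have a bounded moment of any order $p>1$, and a counterexample for $p=1$.
- Matching upper and lower bounds of order $T^{(3-p)/2}(\ln|A|)^{(p-1)/2}$ for $1<p<2$, and $\sqrt{T\ln|A|}$ for $p>2$.
- The optimal almost-sure rate $\sqrt{T\ln\ln T}$ for $p>2$, which covers the whole setting of [18, Theorem 4.1].

Section 2 gives the model, and §3 the lower bounds. Section 4 presents the algorithm and the main theorem. In §5, we relax the obliviousness of the opponent. Section 6 concludes, and the appendix contains the remaining proofs.

## 2. Problem definition.

The state space $S$ is finite or countable. The action set $A$ is finite, with $|A|\ge2$. The agent knows the transition kernel $P$. The initial state is $s_0=o$, and we discard states that cannot be reached from $o$.

At step $t=0,1,\dots$, the agent sees $s_t$ and chooses $a_t$. It then observes the whole function $r_t:S\times A\to[0,1]$, earns $r_t(s_t,a_t)$, and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$.

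A *policy* may be randomized and history dependent. A *stationary* policy is a map $\pi:S\to\Delta(A)$, and $P_\pi$ is its transition matrix. We write
$$P\varphi(s,a)=\sum_{s'}P(s'\mid s,a)\varphi(s'),\qquad f^\pi(s)=\sum_a\pi(a\mid s)f(s,a),\qquad \langle\nu,\varphi\rangle=\sum_s\nu(s)\varphi(s).$$
The variance of $f(s,a)$ for $a\sim\pi(\cdot\mid s)$ is denoted $\operatorname{Var}_\pi f(s)$. The point mass at $s$ is $\delta_s$, and $x\wedge y=\min\{x,y\}$.

### 2.1. Assumptions.

Fix a set $G\subseteq S$ containing $o$, and a number $p\ge1$. Define
$$N=\min\{k\ge1:s_k\in G\},\qquad H(s)=\sup\big(\mathbb E_sN^p\big)^{1/p}\ \ge1,$$
where the supremum is over all policies started at $s$.

**Assumption 2.1 (Local Mixing and Recurrence of Order $p$).** *There are an integer $m\ge0$ and a number $D\ge1$ such that:*

*(i) every stationary policy $\sigma$ has an invariant distribution $\mu_\sigma$ with $\|\delta_sP_\sigma^m-\mu_\sigma\|_{TV}\le1/8$ for all $s\in G$;*

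*(ii) $H(s)\le D$ for all $s\in G$.*

**Assumption 2.2 (Oblivious Opponent).** *The sequence $r_0,r_1,\dots$ is fixed before play begins.*

**Remark 2.1.** Yu et al. [18] assume that the $\ell_1$ distance to equilibrium after $t$ steps is at most $2e^{1-t/\gamma}$, for all stationary policies and initial states. This implies Assumption 2.1 for every $p$, with $G=S$, $D=1$, and $m=\lceil4\gamma\rceil$.

**Remark 2.2.** Example 1.1 satisfies Assumption 2.1 with $o=0$ and $G=\{0\}$, uniformly in $b$. Every controlled queue is dominated by the infinite-buffer queue that admits everything. The return time of the latter is the first passage time to $-1$ of a random walk with steps $Z_t-1$. This time has a finite $p$th moment when $\mathbb EZ_t<1$ and $\mathbb EZ_t^p<\infty$ (Gut [10]), which gives (ii). For (i), run two copies under $\sigma$, from $0$ and from $\mu_\sigma$, below a stationary dominating queue with the same arrivals. They have met by the time that queue empties.

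Throughout, $x\lesssim y$ means $x\le Cy$ for a constant $C$ depending only on $(p,D,m)$.

### 2.2. Regret.

We use the worst-case regret of [18] in cumulative form.

**Definition 2.1 (Regret).** The regret after $T$ steps is
$$R_T=\sup_\sigma\mathbb E\sum_{t<T}r_t(\tilde s_t,\tilde a_t)-\sum_{t<T}r_t(s_t,a_t),\tag{1}$$
where $(\tilde s_t,\tilde a_t)$ follows the stationary policy $\sigma$ from $o$. A policy has *no regret* if $\limsup_TR_T/T\le0$ almost surely, for every reward sequence.

Our rates are expressed through
$$q=\min\{p,2\},\qquad \rho_T=T^{(3-q)/2}(\ln|A|)^{(q-1)/2}.$$

## 3. Counterexamples.

We first show that regret of order $\rho_T$ cannot be avoided. In this section, $c$ denotes a positive absolute constant.

**Example 3.1 (Long Commitments).** Let $1\le p<2$ and $\varepsilon=1/1000$. The states are $o$, junctions $j_1,j_2,\dots$, and the states of corridors $1,2,\dots$.

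From $o$, every action leads to $j_1$ with probability $\varepsilon$, and to $o$ otherwise. At $j_i$, one designated action enters corridor $i$. Every other action leads to $j_{i+1}$ with probability $2^{-p}$, and to $o$ otherwise.

Corridor $i$ has positions $0,\dots,3n-1$, where $n=2^i$. The agent advances one position per step and then returns to $o$. The state records the corridor, the position, and the actions taken at positions $0,\dots,n-1$. These actions form a *word* in $A^n$. States at positions $2n,\dots,3n-1$ are called *paying*.

A corridor of length of order $n$ can be occupied for a fraction of order $n^{1-p}$ of the time. When $n^2\ln|A|$ is of order $T$, some word correctly predicts a coin toss in each block of $n$ steps. The agent must choose its word before it sees the relevant toss. This yields the following bound.

**Proposition 3.1 (Lower Bound).** *Example 3.1 satisfies Assumption 2.1 with $G=\{o\}$, $m=0$, and $D=2$. For every policy and every $T\ge\max\{56^2,\log_2|A|\}$, some fixed reward sequence gives $\mathbb ER_T\ge c\rho_T$. If $p=1$, no policy has no regret.*

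For $p\ge2$, the classical single-state construction suffices.

**Example 3.2 (One State).** Let $J=\lfloor\log_2|A|\rfloor\le T$. Label the actions by $J$-bit strings, using every string, and split the horizon into $J$ nearly equal blocks. At each step of block $j$, toss a fair coin and pay 1 to the actions whose $j$th bit matches it. The agent earns $T/2$ in expectation. The best action gains an additional amount of order $\sqrt{T/J}$ per block. Hence $\mathbb ER_T\ge c\sqrt{T\ln|A|}$ for some sequence.

With a single infinite block, the agent's rewards are independent fair bits, while the best action earns at least $T/2$. The law of the iterated logarithm and Fubini's theorem then give a fixed sequence with $\limsup_TR_T/\sqrt{T\ln\ln T}\ge1/\sqrt2$ almost surely.

## 4. Exponential weights scaled by return times.

### 4.1. Algorithm description.

Phase $i=0,1,\dots$ starts at step $2^i-1$ and has length $\ell=2^i$. Within a phase, the algorithm evaluates its policy over an effective horizon $K$ of order $\sqrt\ell$. It learns more slowly at states from which the return to $G$ may take longer.

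**Algorithm 1 (Scaled Weights)**

(i) (*Initialize.*) At the start of a phase of length $\ell$, let the policy be uniform at every state, and set
$$K=\max\{2,\sqrt{\ell/\ln|A|}\},\qquad\theta=1/K,\qquad B=K^{2-q},$$
$$h(s)=H(s)\wedge K,\qquad\omega(s)=\sqrt{B\,h(s)^p}.$$

(ii) (*Act.*) At step $t$, draw $a_t\sim\pi_t(\cdot\mid s_t)$.

(iii) (*Evaluate.*) After observing $r_t$, set
$$V_t=\sum_{k\ge0}(1-\theta)^kP_{\pi_t}^kr_t^{\pi_t},\qquad v_t=V_t-V_t(o),\qquad Q_t=r_t+(1-\theta)Pv_t.$$

(iv) (*Update.*) Unless the phase ends, set
$$\pi_{t+1}(a\mid s)\ \propto\ \pi_t(a\mid s)\exp\big(\theta Q_t(s,a)/\omega(s)\big).$$

The policies $\pi_t$ are determined by the rewards alone. Since $1\le h\le K$, we have
$$h\le\omega,\qquad Bh^q\le Kh.\tag{2}$$
For finite $S$, each step requires one policy evaluation. For infinite $S$, the algorithm is a well-defined decision rule, and we make no claim about its running time.

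### 4.2. Results.

**Theorem 4.1 (No-Regret Property and Optimal Rates).** *Suppose that Assumptions 2.1 and 2.2 hold with $p>1$ and $p\ne2$. Then Algorithm 1 satisfies $\mathbb ER_T\lesssim\rho_T$ for all $T\ge1$. Moreover, with probability one,*
$$R_T\le\begin{cases}O\big(T^{(3-p)/2}\big),&1<p<2,\\[2pt] O\big(\sqrt{T\ln\ln T}\big),&p>2.\end{cases}$$
*In particular, the algorithm has no regret.*

**Remark 4.1.** By §3, the order $\rho_T$ is minimax optimal, for large $T$, over the MDPs satisfying Assumption 2.1 with given $p$, $m$, and $D\ge2$. The iterated logarithm is also necessary.

**Remark 4.2.** Assumption 2.1 with $p=2$ implies the same assumption with every smaller $p$. In that case we obtain no regret, with rate $T^{1/2+\epsilon}$ for any chosen $\epsilon>0$. We have not determined the exact order at $p=2$.

We prove the bound in expectation first.

**Proposition 4.1 (Expected Regret Bound).** *Under the assumptions of Theorem 4.1, $\mathbb ER_T\lesssim\rho_T$ for all $T\ge1$.*

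The proof uses five lemmata, all under the assumptions of the theorem and all proved in the appendix. For the analysis only, we introduce the kernel with restarts
$$P^\theta(\cdot\mid s,a)=(1-\theta)P(\cdot\mid s,a)+\theta\delta_o,\qquad0\le\theta\le1/2.$$
For $f:S\to[0,\infty)$, define
$$\mathcal Tf(s)=\max_a\sum_{s'\notin G}P(s'\mid s,a)f(s'),\qquad W_f=\sum_{k\ge0}\mathcal T^kf,\qquad b_f=\sum_{k\ge0}\sup_{s\in G}\mathcal T^kf(s).$$
Thus $W_f$ bounds the expected sum of $f$ before the next visit to $G$.

**Lemma 4.1 (Excursions).** *The function $H$ is finite, and the following hold for $0\le\theta\le1/2$.*

*(a) $P^\theta W_f(s,a)\le W_f(s)-f(s)+b_f$. Under any policy started at $o$ with kernel $P^\theta$,*
$$\mathbb Ef(s_t)\le b_f,\qquad \mathbb EH(s_t)\lesssim(t+1)^{2-q}.$$

*(b) We have $W_1\lesssim H$, $b_1\lesssim1$, and $b_\omega\lesssim B$. For $1\le L<\infty$,*
$$W_{H\wedge L}\lesssim L^{2-q}H^q,\qquad b_{H\wedge L}\lesssim L^{2-q}.$$
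*There is an integer $h_0\lesssim1$ with $b_{\mathbf 1\{H>h_0\}}\le1/4$.*

*(c) $\mathcal T^kH^p\le H^p$ for all $k$. Also, $P^\theta(H\wedge L)^u\lesssim(H\wedge L)^u$ for $0<u\le p$ and $1\le L\le\infty$.*

Call a sequence of stationary policies *$\Gamma$-regular* if $\pi_{t+1}\ge\pi_t/\Gamma$ entrywise, except possibly when a phase starts at $t+1$. Such sequences forget their initial state.

**Lemma 4.2 (Coupling).** *Consider a $\Gamma$-regular sequence and the kernel $P^\theta$, with $0\le\theta\le1/2$. The following hold with constants that may also depend on $\Gamma$.*

*(a) Trajectories started at the same step from $s$ and from $o$ can be coupled to agree after $\tau$ steps, where $\mathbb E\tau\lesssim H(s)$.*

*(b) Let $|f_u(s,a)|\le f(s)$ with $f$ bounded, and let $F_t(s)=\mathbb E[\sum_{u=t}^{T-1}f_u(s_u,a_u)\mid s_t=s]$. Then*
$$|F_t(s)-F_t(o)|\lesssim W_f(s)+b_fH(s).$$
*If $\theta>0$, this difference is also at most $2\theta^{-1}\sup f$.*

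The next lemma collects the properties of a single update.

**Lemma 4.3 (Policy Updates).** *In Algorithm 1, $Q_t=r_t+P^\theta v_t$ and $Q_t^{\pi_t}=v_t+g_t$, where $g_t=\theta V_t(o)\in[0,1]$. Moreover, $|v_t(s)|,|Q_t(s,a)|\lesssim h(s)$, and $(\pi_t)$ is $\Gamma$-regular with $\Gamma\lesssim1$. Within a phase, $\|\pi_{t+1}(\cdot\mid s)-\pi_t(\cdot\mid s)\|_1\lesssim\theta$, and every $f:S\times A\to\mathbb R$ satisfies*
$$|f^{\pi_{t+1}}-f^{\pi_t}|\lesssim\frac\theta\omega\sqrt{\operatorname{Var}_{\pi_t}Q_t\cdot\operatorname{Var}_{\pi_t}f}.\tag{3}$$

We bound the variances in (3) separately at each scale of $h$. For $\Lambda>0$, let
$$\psi_\Lambda(x)=\begin{cases}x^2,&|x|\le\Lambda,\\2\Lambda|x|-\Lambda^2,&|x|>\Lambda.\end{cases}$$
This function is convex, with $0\le\psi_\Lambda(x)\le2\Lambda|x|$ and $|\psi_\Lambda'(x)|=2(|x|\wedge\Lambda)$.

**Lemma 4.4 (Localized Variance).** *Let $\varphi$ be bounded, and suppose that $|P^\theta\varphi|\le\Lambda$ on $S'\times A$. For every stationary $\pi$,*
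$$\mathbf 1_{S'}\operatorname{Var}_\pi(P^\theta\varphi)\le P_\pi^\theta\psi_\Lambda(\varphi)-\psi_\Lambda(P_\pi^\theta\varphi)\quad\text{on }S.$$

The last lemma is the central estimate. It shows that the state distribution moves slowly, even when each state is weighted by $h$.

**Lemma 4.5 (Movement of the State Distribution).** *Number the steps of a phase $0,\dots,\ell-1$, and suppose that $K>2$. Let $\nu_0=\delta_o$ and $\nu_{t+1}=\nu_tP^\theta_{\pi_t}$. Then*
$$\sum_{t<\ell}\langle|\nu_{t+1}-\nu_t|,h\rangle\lesssim\theta\ell B.$$

**Proof of Proposition 4.1.** By setting later rewards to zero, we may assume that the horizon ends with a phase. This at most doubles $T$. Fix a stationary policy $\sigma$. We show that, in a phase of length $\ell$, its expected reward exceeds the agent's by at most a constant times
$$\theta\ell B=\ell K^{1-q}\le\rho_\ell.$$
Summing over the geometrically growing phases then proves the proposition.

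The claim is trivial if $K=2$. Otherwise $\theta^2\ell=\ln|A|$ and $\theta\ell\ge1$. Number the steps of the phase from $0$, so that $s_0$ now denotes the random state at its start.

*Step 0 (Adding restarts).* Consider either the agent or $\sigma$. Let $Y_t(s)$ be its expected reward from step $t$ to the end of the phase, starting from $s$ under the kernel $P^\theta$. Lemmata 4.1(b) and 4.2(b) give $|Y_t-Y_t(o)|\lesssim h$.

Taking expectations in the recursion for $Y_t$ along the true process gives
$$\mathbb E\sum_{t<\ell}r_t(s_t,a_t)=\mathbb EY_0(s_0)+\theta\sum_{t<\ell}\mathbb E\big[Y_{t+1}(s_{t+1})-Y_{t+1}(o)\big].$$
By Lemma 4.1, $\mathbb Eh(s_t)\le b_h\lesssim B$ at all times. The true expected reward is therefore within $O(\theta\ell B)$ of $Y_0(o)$.

For the agent, $Y_0(o)=\sum_t\langle\nu_t,r_t^{\pi_t}\rangle$. For $\sigma$, the distribution
$$\mu=\theta\sum_{k\ge0}(1-\theta)^k\delta_oP_\sigma^k$$
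is invariant under $P_\sigma^\theta$. By (2) and Lemma 4.1, $\langle\mu,h\rangle\le\langle\mu,\omega\rangle\lesssim B$. Hence $Y_0(o)$ is within $O(B)$ of $\langle\mu,Y_0\rangle=\sum_t\langle\mu,r_t^\sigma\rangle$. It remains to bound
$$\sum_{t<\ell}\big(\langle\mu,r_t^\sigma\rangle-g_t\big)+\sum_{t<\ell}\big(g_t-\langle\nu_t,r_t^{\pi_t}\rangle\big).\tag{4}$$

*Step 1 (Regret at each state).* Invariance of $\mu$ and Lemma 4.3 give
$$\langle\mu,r_t^\sigma\rangle-g_t=\langle\mu,Q_t^\sigma-Q_t^{\pi_t}\rangle.$$
For gains in an interval of length $w$, exponential weights with rate $\eta$ has regret at most $\ln|A|/\eta+\eta\ell w^2/8$ over $\ell$ rounds (Cesa-Bianchi and Lugosi [4, Theorem 2.2]). At state $s$, we have $\eta=\theta/\omega(s)$ and $w\lesssim h(s)\le\omega(s)$. Thus
$$\sum_{t<\ell}\big(Q_t^\sigma(s)-Q_t^{\pi_t}(s)\big)\lesssim\theta\ell\,\omega(s).$$
Averaging over $\mu$ bounds the first sum in (4) by $O(\theta\ell B)$.

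*Step 2 (Cost of the lag).* By Lemma 4.3,
$$g_t-\langle\nu_t,r_t^{\pi_t}\rangle=\langle\nu_{t+1}-\nu_t,v_t\rangle.$$
Since $|v_t|\lesssim h$, Lemma 4.5 bounds the second sum in (4) by $O(\theta\ell B)$. □

**Proof of Theorem 4.1.** The benchmark in (1) is deterministic. In view of Proposition 4.1, it remains to bound the deviation of the agent's total reward from its mean. We return to the original time index.

*Step 1 (A martingale).* Apply Lemma 4.2(b) with $\theta=0$ to the agent's policies and rewards. The resulting differences $F_t-F_t(o)$ are $O(H)$, uniformly in the horizon. Since $S$ is countable, they converge pointwise for all $t$ along some subsequence of horizons. By dominated convergence and Lemma 4.1(c), the limits $u_t$ satisfy
$$u_t+c_t=r_t^{\pi_t}+P_{\pi_t}u_{t+1},\qquad u_t(o)=0,\qquad|u_t|\lesssim H,$$
for some constants $c_t$. Evaluating at $o$ shows that $|c_t|\lesssim1$. Therefore
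$$M_T=\sum_{t<T}\big(r_t(s_t,a_t)-c_t\big)+u_T(s_T)$$
is a martingale with mean zero. By Lemma 4.1(a),
$$\Big|\mathbb E\sum_{t<T}r_t(s_t,a_t)-\sum_{t<T}c_t\Big|\lesssim T^{2-q}\le T^{(3-q)/2}.\tag{5}$$

*Step 2 (Grouping by excursions).* Let $0=t_0<t_1<\cdots$ be the times of the visits to $G$. Put $N_j=t_j-t_{j-1}$ and $\xi_j=M_{t_j}-M_{t_{j-1}}$. Conditionally on the past at $t_{j-1}$, the $p$th moment of $N_j$ is at most $D^p$.

Stop the martingale $k$ steps into the excursion, or at its end if that comes first. Its increment since $t_{j-1}$ is bounded by a constant times
$$N_j+H(s_{t_{j-1}+k})\mathbf 1\{N_j>k\}.$$
By Lemma 4.1(c), this is bounded in $L^p$ uniformly in $k$. Optional stopping shows that the $\xi_j$ are martingale differences. Since $u_t$ is bounded on $G$, we have $|\xi_j|\lesssim N_j$. If $t_J\le T<t_{J+1}$, then $J\le T$ and
$$\Big|\sum_{t<T}\big(r_t(s_t,a_t)-c_t\big)\Big|\lesssim\Big|\sum_{j\le J}\xi_j\Big|+N_{J+1}.\tag{6}$$

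*Step 3 (Concentration).* Choose $\zeta$ with $1/p<\zeta<(3-q)/2$. For $p<2$, this is possible because $(p-1)(2-p)>0$. By the Borel–Cantelli lemma, almost surely $N_j\le j^\zeta$ for all large $j$.

The truncated variable $\xi_j\mathbf 1\{N_j\le j^\zeta\}$ is $O(j^\zeta)$. Its conditional mean is $O(j^{-\zeta(p-1)})=O(j^{\zeta-1})$, and its conditional variance is $O(j^{\zeta(2-q)})$.

We use Freedman's inequality [9]: a martingale started at zero, with increments bounded by $w$ and total conditional variance at most $v$, reaches absolute value $x$ with probability at most $2\exp(-x^2/(2v+2wx))$. Apply it to the centered truncated variables up to each power of two. The Borel–Cantelli lemma gives, almost surely,
$$\max_{J\le T}\Big|\sum_{j\le J}\xi_j\Big|=O\Big(\sqrt{T^{1+\zeta(2-q)}\ln\ln T}+T^\zeta\ln\ln T\Big).$$
For $p>2$, this is $O(\sqrt{T\ln\ln T})$. For $p<2$, we have $1+\zeta(2-p)<2\zeta$, so it is $o(T^{(3-p)/2})$. Combining this with (5), (6), and Proposition 4.1 completes the proof. □

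## 5. Relaxing obliviousness.

Yu et al. [18] show that a fully adaptive opponent can force linear regret, and ask about intermediate opponents. Our estimates settle one such case for the heavy-tailed classes.

Say that the opponent has *delay* $d\ge1$ if $r_t$ is a function of $(s_0,a_0,\dots,s_{t-d})$, and is fixed in advance for $t<d$. The benchmark in (1) is evaluated with the realized reward functions held fixed.

**Corollary 5.1.** *Suppose that Assumption 2.1 holds with $1<p<2$. Against every opponent with delay $d$, Algorithm 1 satisfies*
$$\mathbb ER_T\lesssim\rho_T+Td^{1-p}.$$
*In Example 3.1, every policy incurs regret of this order against some such opponent, for $T$ as in Proposition 3.1.*

Thus a delay of order $\sqrt{T/\ln|A|}$ is necessary and sufficient to retain the oblivious rate.

## 6. Conclusions.

The no-regret property does not require finitely many states or uniform ergodicity. Given local mixing, any bounded moment of the return time of order above one suffices, and a bounded first moment does not. The minimax exponent decreases linearly from $1$ to $1/2$ as the order increases from one to two, and is constant afterwards.

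We have not optimized the dependence on $(p,D,m)$, so the bounds of [3, 16] remain preferable when the uniform mixing time is small. The exact order at $p=2$ is open. It would also be useful to treat models in which only some policies are recurrent.

## Appendix. Proofs.

**Proof of Proposition 3.1.** Put $\varepsilon_i=\varepsilon2^{-p(i-1)}$. In one excursion from $o$, any policy reaches $j_i$ with probability at most $\varepsilon_i$. It enters corridor $i$ with probability $\varepsilon_iw_i$, where $w_i$ is the probability that it first chooses to enter at $j_i$ if no chance return interrupts it. In particular, $\sum_iw_i\le1$. Hence
$$\mathbb E_o(N-1)^p\le\sup_i\varepsilon_i(i+3\cdot2^i)^p+\sum_i\varepsilon_ii^p\le64\varepsilon+4\varepsilon<1/8.$$
This gives $H(o)\le2$ and $\mathbb E_oN\le9/8$. A stationary policy $\sigma$ therefore has $\mu_\sigma(o)=1/\mathbb E_oN\ge7/8$, which verifies Assumption 2.1. Decomposing at the last visit to $o$ also gives
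$$\Pr\nolimits_\sigma(s_t\ne o)\le\mathbb E_o(N-1)\le1/8.\tag{7}$$

Let $J=\lfloor\log_2|A|\rfloor$, and take the least $n=2^i$, $i\ge1$, with $n^2J\ge T$. Then $n\le2\sqrt{T/J}$ and $i+3n\le8\sqrt T\le T/7$. There is a surjection
$$\phi:A^n\to\{0,1\}^{\lceil T/n\rceil}.$$
Draw $z$ uniformly from its range, with coordinates numbered from $0$. At step $t$, give reward 1 at the paying states of corridor $i$ whose word $y$ satisfies $\phi(y)_{\lfloor t/n\rfloor}=z_{\lfloor t/n\rfloor}$. All other rewards are zero.

Each of the $n$ paying positions determines the time of departure from $o$. Thus any policy is at a paying state of this corridor at step $t$ with probability at most $n\varepsilon_i$. That event and the agent's word are determined by step $t-n$, before $z_{\lfloor t/n\rfloor}$ affects any reward function. The agent's expected total is therefore at most $n\varepsilon_iT/2$.

Now take the stationary policy that enters at $j_i$ and spells a word $y$ with $\phi(y)=z$. By (7), it earns at least $(7/8)n\varepsilon_i$ in expectation at each step $t\ge i+3n$. Its total is at least $3n\varepsilon_iT/4$. Hence, on average over $z$,
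$$\mathbb ER_T\ge n\varepsilon_iT/4\ge\varepsilon Tn^{1-p}/4\ge c\rho_T,$$
and some fixed $z$ does at least as well.

For $p=1$, choose horizons with $T_{j-1}/T_j\to0$. On $[T_{j-1},T_j)$, use the construction for horizon $T_j$ with an independent string $z$. Then $\mathbb ER_{T_j}\ge cT_j-2T_{j-1}$. Since $R_T/T\le1$, the reverse Fatou lemma gives $\mathbb E\limsup_TR_T/T\ge c$. By Fubini's theorem, some fixed reward sequence violates the no-regret property. □

**Proof of Lemma 4.1.** By backward induction,
$$\mathcal T^kf(s)=\sup\mathbb E_s[f(s_k);N>k],$$
where the supremum is over policies under $P$. Restarts can only reduce this expectation, because $o\in G$.

A policy may switch at step $k$ to one that nearly attains $H(s_k)$. This gives $\mathcal T^kH^p\le H^p$. Every state outside $G$ can be reached during an excursion from $G$, so $H$ is finite.

Markov's inequality gives $\Pr_s(N>k)\le H(s)^p(k+1)^{-p}$. By Hölder's inequality, for $0<u\le p$,
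$$\mathcal T^k(H\wedge L)^u\le\min\big\{H^u,\ H^p(k+1)^{u-p},\ L^uH^p(k+1)^{-p}\big\}.\tag{8}$$

(c) By (8) and Assumption 2.1(ii),
$$P^\theta(H\wedge L)^u\le\min\{H^u+D^u,L^u\}\lesssim(H\wedge L)^u.$$

(a) Next states outside $G$ contribute at most $\sum_{k\ge1}\mathcal T^kf=W_f-f$ to $P^\theta W_f$. Next states in $G$ contribute at most $b_f$. Decomposing at the last visit to $G$ gives
$$\mathbb Ef(s_t)\le\sum_{k\le t}\sup_G\mathcal T^kf\le b_f.$$
For $f=H$, (8) bounds the sum by $D^p\sum_{k\le t}(k+1)^{1-p}\lesssim(t+1)^{2-q}$.

(b) Summing $\min\{1,H^p(k+1)^{-p}\}$ gives the bounds on $W_1$ and $b_1$. Now let $f=(H\wedge L)^u$ with $u\in\{1,p/2\}$.

If $p<2$, then $-1<u-p<0$. Use the second bound in (8) for $k+1\le L$, and the third afterwards. This gives $W_f\lesssim H^pL^{u+1-p}$ and $b_f\lesssim L^{u+1-p}$.

If $p>2$, then $u-p<-1$. Use the first bound for $k+1\le H$, and the second afterwards. This gives $W_f\lesssim H^{u+1}$ and $b_f\lesssim1$.

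Taking $u=1$ proves the claims for $H\wedge L$. Taking $u=p/2$ and $L=K$ proves $b_\omega\lesssim B$. Finally,
$$b_{\mathbf 1\{H>h_0\}}\le D^p\sum_{k\ge0}\min\{h_0^{-p},(k+1)^{-p}\}\lesssim h_0^{1-p},$$
which is at most $1/4$ for large $h_0$. □

**Proof of Lemma 4.2.** Let $G'=\{H\le h_0\}$ and $m'=m+8h_0$. From $s\in G'$, the set $G$ is reached within $8h_0$ steps with probability at least $7/8$. The distance to an invariant distribution does not increase with time. Hence every stationary $\sigma$ satisfies
$$\|\delta_sP_\sigma^{m'}-\mu_\sigma\|_{TV}\le1/4,\qquad s\in G'.$$
Any two of these $m'$-step laws therefore have common mass at least $1/2$.

If no phase starts in $(t,t+m']$, then $P^\theta_{\pi_{t+k}}\ge\frac12\Gamma^{-k}P_{\pi_t}$ for $k<m'$. The actual $m'$-step laws from two states of $G'$ then have common mass at least some $\kappa=\kappa(m',\Gamma)>0$.

Construct the two trajectories in rounds of three kinds:

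1. If either state is outside $G'$, take one step independently.
2. If both are in $G'$ and a phase starts within the next $m'$ steps, take one step independently.
3. Otherwise, take $m'$ steps, coupled so that the endpoints agree with probability at least $\kappa$.

In each round, each trajectory has its correct law given the joint past. Once the states agree at the end of a round, let them move together.

Stop at agreement or after a fixed number of rounds. Let $x_1,x_2,x_3$ count the rounds of each kind, so that the elapsed time is $\tau=x_1+x_2+m'x_3$. Clearly $\mathbb Ex_3\le1/\kappa$. Because phase lengths double,
$$x_2\le m'\big(2+\log_2(\tau+m')\big)\le\tau/4+O(1).$$

Let $U=W_{\mathbf 1\{H>h_0\}}\lesssim H$. By Lemma 4.1, the sum of $U$ over the two states falls in expectation by at least $1/2$ in a round of the first kind. In other rounds, it rises in expectation by at most $1/2$ per step. Since $U\ge0$,
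$$\mathbb Ex_1\le2U(s)+2U(o)+\mathbb Ex_2+m'\mathbb Ex_3.$$
Thus $\mathbb E\tau\le O(H(s))+\mathbb E\tau/2$. Letting the number of rounds tend to infinity proves (a).

For (b), apply the drift inequality of Lemma 4.1(a) to each trajectory, round by round. This yields
$$\mathbb E\sum_{k<\tau}\big[f(s_{t+k})+f(s'_{t+k})\big]\le W_f(s)+W_f(o)+2b_f\mathbb E\tau\lesssim W_f(s)+b_fH(s).$$
The left side bounds $|F_t(s)-F_t(o)|$. For the last claim, let the two trajectories restart together instead. They then agree after at most $1/\theta$ steps in expectation. □

**Proof of Lemma 4.3.** The two identities follow from $v_t(o)=0$ and $V_t=r_t^{\pi_t}+(1-\theta)P_{\pi_t}V_t$. Moreover,
$$v_t(s)=\sum_{k\ge0}\big\langle(\delta_s-\delta_o)(P^\theta_{\pi_t})^k,r_t^{\pi_t}\big\rangle.$$
Apply Lemma 4.2(b) to the constant sequence equal to $\pi_t$, which is 1-regular. This gives $|v_t|\lesssim H\wedge K=h$. Lemma 4.1(c) then gives $|Q_t|\lesssim h$.

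By (2), the exponent in the update is $O(\theta)$. This proves regularity and the $\ell_1$ bound.

Finally, fix $s$ and put $y(a)=\theta(Q_t(s,a)-Q_t^{\pi_t}(s))/\omega(s)$. With $a\sim\pi_t(\cdot\mid s)$,
$$f^{\pi_{t+1}}(s)-f^{\pi_t}(s)=\frac{\operatorname{Cov}(e^{y(a)},f(s,a))}{\mathbb Ee^{y(a)}}.$$
The denominator is at least 1 by Jensen's inequality. Since $|y|\lesssim1$, we have $\operatorname{Var}e^y\lesssim\operatorname{Var}y$. The Cauchy–Schwarz inequality gives (3). □

**Proof of Lemma 4.4.** Two applications of Jensen's inequality give
$$P_\pi^\theta\psi_\Lambda(\varphi)(s)\ge\sum_a\pi(a\mid s)\psi_\Lambda\big(P^\theta\varphi(s,a)\big)\ge\psi_\Lambda\big(P_\pi^\theta\varphi(s)\big).$$
For $s\in S'$, all arguments in the second inequality lie in $[-\Lambda,\Lambda]$. The gap in that inequality is then exactly the variance. □

**Proof of Lemma 4.5.** Write
$$P_t=P^\theta_{\pi_t},\qquad\Delta_t=\nu_{t+1}-\nu_t,\qquad X=\sum_{t<\ell}\langle|\Delta_t|,h\rangle\le2K\ell.$$
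Lemma 4.1 gives $\langle\nu_t,h\rangle\lesssim B$ for all $t$. We derive an inequality for $X$ in terms of $\sqrt X$.

*Step 1 (Reduction to variances).* Let $f_t=h\operatorname{sign}(\Delta_t)$ and $F_\ell=0$. Define
$$F_t=f_t+P_tF_{t+1}-c_t,$$
where the constant $c_t$ makes $F_t(o)=0$. By Lemmata 4.1 and 4.2(b),
$$|F_t(s)|,\ \ P^\theta|F_t|(s,a)\ \lesssim\ \min\{BH(s)^q,K^2\}=Bh(s)^q.\tag{9}$$
Evaluating the recursion at $o$ gives $|c_t|\lesssim B$.

Each $\Delta_t$ has total mass zero, and $\Delta_t-\Delta_{t-1}P_{t-1}=\nu_t(P_t-P_{t-1})$. Summation by parts therefore gives
$$X=\langle\Delta_0,F_0\rangle+\sum_{t=1}^{\ell-1}\langle\nu_t,(P_t-P_{t-1})F_t\rangle.$$
The first term is $O(B)$ by (9).

For each power of two $L$ with $1\le L\le K$, let $S_L=\{L\le h<2L\}$, and set
$$\alpha_L=\sum_{t=1}^{\ell-1}\langle\nu_t,\mathbf 1_{S_L}\operatorname{Var}_{\pi_{t-1}}Q_{t-1}\rangle,\qquad\beta_L=\sum_{t=1}^{\ell-1}\langle\nu_t,\mathbf 1_{S_L}\operatorname{Var}_{\pi_{t-1}}(P^\theta F_t)\rangle.$$
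By (3) and the Cauchy–Schwarz inequality,
$$X\lesssim B+\sum_L\frac{\theta}{\sqrt{BL^p}}\sqrt{\alpha_L\beta_L}.\tag{10}$$

*Step 2 (The first variance).* Write $v=v_{t-1}$. Since rewards lie in $[0,1]$,
$$\operatorname{Var}_{\pi_{t-1}}Q_{t-1}\le2+2\operatorname{Var}_{\pi_{t-1}}(P^\theta v).$$
On $S_L$, we have $|P^\theta v|\lesssim L$. Apply Lemma 4.4 with $\Lambda$ a suitable constant times $L$, and write $\psi=\psi_\Lambda$. Since $\nu_tP_{t-1}=\nu_t+\Delta_{t-1}P_{t-1}$,
$$\langle\nu_t,\mathbf 1_{S_L}\operatorname{Var}_{\pi_{t-1}}(P^\theta v)\rangle\le\langle\nu_t,\psi(v)-\psi(P_{t-1}v)\rangle+\langle\Delta_{t-1},P_{t-1}\psi(v)\rangle.$$

Lemma 4.3 gives $|v-P_{t-1}v|\le1$. By convexity,
$$\psi(v)-\psi(P_{t-1}v)\le|\psi'(v)|\lesssim H\wedge L,$$
so the first term is at most $O(L^{2-q})$ by Lemma 4.1. For the second term, $0\le P_{t-1}\psi(v)\lesssim Lh$. Summing over $t$ gives
$$\alpha_L\lesssim\ell L^{2-q}+LX.\tag{11}$$

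*Step 3 (The second variance).* By (9), Lemma 4.4 applies to $F_t$ on $S_L$, with $\Lambda$ a suitable constant times $BL^q$. Write $\psi=\psi_\Lambda$ again. Then
$$\beta_L\le\sum_{t=1}^{\ell-1}\langle\nu_t,P_{t-1}\psi(F_t)-\psi(P_{t-1}F_t)\rangle.$$

We make two replacements in each summand. First, replace $P_{t-1}\psi(F_t)$ by $P_t\psi(F_t)$. By Lemma 4.3, (9), and (2), the error is at most a constant times
$$\theta\Lambda\langle\nu_t,Bh^q\rangle\le\Lambda\langle\nu_t,h\rangle\lesssim\Lambda B.$$
Second, replace $\psi(P_{t-1}F_t)$ by $\psi(F_{t-1})$. The error is at most $2\Lambda\langle\nu_t,h+|c_{t-1}|\rangle\lesssim\Lambda B$.

The summands are now $\langle\nu_{t+1},\psi(F_t)\rangle-\langle\nu_t,\psi(F_{t-1})\rangle$. They telescope to at most $\langle\nu_\ell,\psi(F_{\ell-1})\rangle$, which is $O(\Lambda B)$ because $|F_{\ell-1}|\le h+D$. Hence
$$\beta_L\lesssim\ell\Lambda B\lesssim\ell B^2L^q.\tag{12}$$

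*Step 4 (Summing the scales).* Substituting (11) and (12) into (10), and using $q\le p$, we obtain
$$X\lesssim B+\theta\ell\sqrt B\sum_LL^{1-p/2}+\theta\sqrt{\ell BX}\sum_LL^{1/2}.$$
Both sums are geometric. The first is $O(\sqrt B)$ because $p\ne2$, and the second is $O(\sqrt K)$. Since $\theta\ell\ge1$,
$$X\lesssim\theta\ell B+\sqrt{\theta\ell B\,X}.$$
As $X$ is finite, this implies $X\lesssim\theta\ell B$. □

**Proof of Corollary 5.1.** For a fixed reward sequence $r$, let $\nu_t^r$ be the law of the agent's state when $r$ is played obliviously. Proposition 4.1 says that the benchmark exceeds $\sum_{t<T}\langle\nu_t^r,r_t^{\pi_t}\rangle$ by at most $O(\rho_T)$. This holds for every $r$, and hence for the realized sequence. For $t<d$, the true law of $s_t$ is $\nu_t^r$.

For $t\ge d$, the history up to $s_{t-d}$ determines $r_0,\dots,r_t$ and $\pi_0,\dots,\pi_t$. Put $\Pi=P_{\pi_{t-d}}\cdots P_{\pi_{t-1}}$. The conditional law of $s_t$ is $\delta_{s_{t-d}}\Pi$, whereas $\nu_t^r=\nu_{t-d}^r\Pi$. Lemma 4.2(a) and Markov's inequality give
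$$\|\delta_s\Pi-\delta_o\Pi\|_{TV}\lesssim(H(s)\wedge d)/d.$$
Both $\nu_{t-d}^r$ and the true law of $s_{t-d}$ arise from policies started at $o$. By Lemma 4.1, the right side has mean $O(d^{1-p})$ under each. Summing over $t$ proves the upper bound.

For the lower bound, Proposition 3.1 supplies the term $\rho_T$, which suffices if $d>\sqrt T$. Otherwise, take the least $n=2^i\ge d$ with $i\ge1$, so that $n\le2d$ and $i+3n\le T/7$. The state $s_{t-d}$ determines whether $s_t$ is a paying state of corridor $i$. If it is, let $r_t=0$. If not, or if $t<d$, let $r_t$ be the indicator of those paying states.

The agent earns nothing. At each step, the reward function is nonzero with probability at least $1-n\varepsilon_i\ge1/2$. By (7), a stationary policy that enters at $j_i$ earns at least $3n\varepsilon_iT/8\ge cTd^{1-p}$ in expectation. □
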